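# Hyper Frames: Existence, Potential Minimization, and Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hyper frame is a tight frame for the real $d\times r$ matrices whose $M$ members all have orthonormal columns. Strawn introduced the case $r=2$ as a finite model of an ideal Andrews plot, and asked for constructions and for a theory of potential minimization. The condition $M\ge rd$ is necessary. For $r=2$ and $d\ge2$ we show that it is sufficient, except when $d=2$ and $M$ is odd, or $(d,M)=(3,7)$. Our main result is a Benedetto–Fickus theorem at asymptotically optimal redundancy. Fix $r$ and $\varepsilon>0$. If $d>2r$, $M\ge(1+\varepsilon)rd$, and $M$ is sufficiently large, then every local minimizer of the hyper-frame potential is a hyper frame. If $d>2r$ and $M\ge C_rd$, then gradient flow almost surely finds a hyper frame, and the hyper frames form a path-connected set. The minimization problem remains open for $M=(1+o(1))rd$.

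## 1. Introduction

### Lossless Visualizations and Frames

An Andrews plot [2] sends a data point $x\in\mathbb R^d$ linearly to a curve. Sampling a planar plot at $M$ times gives points $(\langle f_j,x\rangle,\langle g_j,x\rangle)$. Strawn [16, 17] imposes two conditions to keep such a picture from collapsing.

1. **Globally**, $\{f_j\}$ and $\{g_j\}$ should form a Parseval super frame [3]. Then the plot is an isometry from every viewing direction.
2. **Locally**, each time slice should be a fixed multiple of an orthogonal projection, as in a fusion frame [7].

He calls a system with both properties a *hyper frame*, and lists their construction and the minimization of a hyper-frame potential as open problems [16].

### Frame Potentials

The model for these questions is the theory of unit norm tight frames.

1. Benedetto and Fickus [4] proved that the frame potential has no spurious local minimizers. Other proofs appear in [14].
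2. Dykema and Strawn [9] studied the manifold structure of the space of such frames. Cahill, Mixon, and Strawn [5] solved the corresponding connectivity problem.
3. Analogues for fusion frames are developed in [6, 15].

The Benedetto–Fickus argument splits a critical frame along the eigenspaces of its frame operator. For hyper frames the Lagrange multipliers are matrices, which need not commute, and this splitting is unavailable. We are not aware of an earlier landscape or connectivity theorem for hyper frames.

### Summary of Contributions

1. We determine all sizes of planar hyper frames. In each rank $r$, we construct hyper frames of every length $M\ge rd$ when $d\ge4r-3$.
2. For $d>2r$ and large $M$, we exclude spurious local minimizers at any fixed redundancy greater than one.
3. For $d>2r$ and redundancy above a constant depending on $r$, we prove almost sure convergence of gradient flow to a hyper frame, and connectivity of the space of hyper frames.

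## 2. The Hyper Frame Program

Fix $r\ge2$. Let $\mathbb V=\mathbb R^{d\times r}$, let $\mathrm{Sym}$ be the space of symmetric $r\times r$ matrices, and set
$$n=rd,\qquad s=r(r+1)/2,\qquad \lambda=M/d.$$
Norms and inner products are Euclidean or Frobenius unless marked otherwise. Scalars also denote multiples of the identity, and $\operatorname{sym}B=(B+B^T)/2$. The *index* $\operatorname{ind}Q$ of a quadratic form is its number of negative eigenvalues.

A *configuration* is a sequence $Z_1,\dots,Z_M\in\mathbb V$ with $Z_j^TZ_j=I_r$. Its synthesis operator is $Vx=\sum_jx_jZ_j$, and its frame operator is $S=VV^*$. It is a *hyper frame of rank $r$* if $S=\lambda$. Strawn's definition is the case $r=2$, with $Z_j=\sqrt\lambda\,(f_j\ \ g_j)$.

No formula for the potential is fixed in [16]. We take the frame potential in $\mathbb V$:
$$\min\ \mathrm{HP}(Z)=\sum_{i,j}\langle Z_i,Z_j\rangle^2=\lambda^2n+\|S-\lambda\|^2\quad\text{subject to } Z_j^TZ_j=I_r .$$

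### Elementary Identities

For $\Sigma\in\mathrm{Sym}$, put $R_\Sigma X=X\Sigma$. Since $\operatorname{tr}(SR_\Sigma)=M\operatorname{tr}\Sigma$,
$$S-\lambda\ \perp\ R_\Sigma. \tag{1}$$
Testing $S$ on the matrices $Xe_be_a^T$ gives
$$\sum_j\|Z_j^TX\|^2\le r\|S\|_{op}\|X\|^2. \tag{2}$$
Consequently, if $\|\Sigma_j\|\le t$ for all $j$, then
$$\sum_j\langle X,Z_j\Sigma_j\rangle^2\le rt^2\|S\|_{op}\|X\|^2,\qquad \big\|(\langle Z_i,Z_j\Sigma_j\rangle)_{ij}\big\|_{op}\le t\sqrt r\,\|S\|_{op}. \tag{3}$$

### Critical Points

Tangent vectors are sequences $W=(W_j)$ with $\operatorname{sym}(Z_j^TW_j)=0$. They form a subspace of codimension $sM$ in $\mathbb V^M$. A configuration is critical when
$$SZ_j=Z_j\Lambda_j\quad\text{for some }\Lambda_j\in\mathrm{Sym}.$$
Identify $W$ with its synthesis operator. Differentiating twice shows that the Hessian is four times the restriction to the tangent space of
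$$\mathcal H(W)=\tfrac12\|WV^*+VW^*\|^2+\sum_j\langle W_j,SW_j-W_j\Lambda_j\rangle. \tag{4}$$
The index of a critical point is that of its Hessian.

If $S$ is invertible and all $\Lambda_j$ equal some $\Lambda$, then $S=R_\Lambda$, and (1) forces $S=\lambda$. Our task is therefore to show that the multipliers are constant.

## 3. Main Results

**Theorem 1 (existence).**

1. *Suppose that $d$ is even and $d>r$, or that $d\ge4r-3$. A hyper frame of rank $r$ exists if and only if $M\ge rd$.*
2. *For $r=2$ and $d\ge2$, a hyper frame exists if and only if $M\ge2d$, with exactly these exceptions: there is none when $d=2$ and $M$ is odd, and none when $(d,M)=(3,7)$.*

**Theorem 2 (potential minimization).** *For every $r\ge2$ and $\varepsilon>0$ there is an $M_0$ with the following property. If $d>2r$ and $M\ge\max\{(1+\varepsilon)rd,\,M_0\}$, then every local minimizer of $\mathrm{HP}$ is a hyper frame.*

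**Theorem 3 (saddles and connectivity).** *For every $r\ge2$ there is a $C_r$ such that the following hold when $d>2r$ and $M\ge C_rd$.*

1. *Every critical point that is not a hyper frame has index at least $\max\{2,d/4\}$.*
2. *The negative gradient flow converges to a hyper frame from almost every configuration.*
3. *The space of hyper frames is path-connected, and its homotopy groups $\pi_k$ vanish for $1\le k\le d/4-2$.*

### Example

Theorem 2 needs some restriction on the sizes. Take $d=r=2$ and $M=4$. The configurations of four rotations form a connected component, and none of them spans $\mathbb V$. A minimizer on this component is a spurious local minimizer.

### Proof Sketch

1. Critical points of small index have good frame bounds (Section 5).
2. Mixing the $Z_j$ by an orthogonal matrix preserves $S$. In these directions the Hessian has zero diagonal, which forces many negative eigenvalues (Section 6).
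3. At large redundancy, some negative directions survive the constraints (Section 7).
4. At smaller redundancy, we deform the configuration, with $S$ fixed, until only constant multipliers are possible (Sections 8 and 9).

## 4. Constructions: Proof of Theorem 1

A hyper frame spans $\mathbb V$, so $M\ge rd$ is necessary.

### Harmonic Hyper Frames

Index rows by $b\in\{-\frac{d-1}2,\dots,\frac{d-1}2\}$ and columns by $a\in\{-\frac{r-1}2,\dots,\frac{r-1}2\}$. Identify $\mathbb R^d$ with the complex vectors satisfying $x_{-b}=\overline{x_b}$, and likewise $\mathbb R^r$. Real matrices then correspond to complex matrices with $H_{-b,-a}=\overline{H_{ba}}$.

Suppose that such an $H$ has unimodular entries and orthogonal columns. Set
$$(Z_j)_{ba}=d^{-1/2}H_{ba}\,e^{2\pi i(b+da)j/M}.$$
Each $Z_j$ is a real isometry. The $rd$ frequencies $b+da$ differ by nonzero integers of modulus less than $M$, so $S=\lambda$.

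To find $H$, we must pair its rows under the involution $(\tau h)_a=\overline{h_{-a}}$.

*Even $d>r$.* Choose an odd, injective, integer-valued function $g(a)$ with $|g|<d/2$. The rows
$$h^{(m)}_a=i^{g(a)^2}e^{2\pi img(a)/d},\qquad m\in\mathbb Z/d\mathbb Z,$$
give orthogonal columns, and $\tau h^{(m)}=h^{(m+d/2)}$.

*Odd $d=2N+1$ with $N\ge2r-2$.* Let row $0$ consist of ones, and let rows $\pm b$ both equal $(e^{ia\theta_b})_a$. All these rows are fixed by $\tau$. With $z_b=e^{i\theta_b}$, the columns are orthogonal if
$$\sum_{b=1}^Nz_b^k=-\tfrac12\qquad(1\le k<r). \tag{5}$$
Let $q$ be the Taylor polynomial of $(1-z)^{-1/2}$ of degree $r-1$, with its last coefficient halved if $N=2r-2$. Its coefficients are positive and strictly decreasing. By the Eneström–Kakeya theorem it has no zero in the closed unit disc.

Thus $z^Nq(1/z)/q(z)$ is a nonconstant Blaschke product, and all zeros of $P(z)=q(z)+z^Nq(1/z)$ lie on the unit circle. Write $P(z)=\prod_b(1-z_bz)$. Since $P(z)=(1-z)^{-1/2}+O(z^r)$, taking logarithms gives (5). This proves part 1, and part 2 for $d\ge4$.

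### Dimensions Two and Three

For $d=r=2$, the rotations and the reflections form circles in two orthogonal planes of $\mathbb V$. Taking traces shows that each plane must contain $M/2$ members. Conversely, $M/2\ge2$ equally spaced lines in each plane give a hyper frame.

For $d=3$ and $r=2$, write $Z_j=(f_j\ \ g_j)$, $z_j=f_j+ig_j$ and $v_j=f_j\times g_j$. The equation $S=\lambda$ is equivalent to
$$\sum z_jz_j^T=0,\qquad \sum v_j=0,\qquad \sum v_jv_j^T=M/3. \tag{6}$$
Take orbits under cyclic rotation groups of orders $m_\ell\ge3$ about the vertical axis, with normals $v$ at heights $h_\ell$. The vectors $z$ in each orbit may be multiplied by any common phase. Then (6) becomes
$$\sum m_\ell h_\ell=0,\qquad\sum m_\ell h_\ell^2=M/3,\qquad\sum m_\ell(1-h_\ell^2)\gamma_\ell=0,$$
where the unimodular numbers $\gamma_\ell$ are free.

For $M=2m\ge6$, use two orbits of size $m$ at heights $\pm1/\sqrt3$. For $M=2m+3\ge9$, use two orbits of size $m$ at heights $\pm\sqrt{M/(6m)}$ and one of size $3$ at height $0$. The last equation is solvable because $3$, $\frac{2m}3-\frac12$, $\frac{2m}3-\frac12$ satisfy the triangle inequalities.

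### The Exception $(3,7)$

Suppose that such a hyper frame exists. Its Gram matrix is $\frac73$ times a projection of corank one. After sign changes, $\sum Z_j=0$ and $\langle Z_j,Z_k\rangle=-\frac13$ for $j\ne k$. Regular simplices of this kind in Stiefel manifolds are studied in [10].

Fix $k$. Using the bilinear dot product, define functions of $j$ by
$$t=v_j\cdot v_k,\qquad \zeta=z_j\cdot\bar z_k,\qquad\omega=v_j\cdot\bar z_k,\qquad\nu=z_j\cdot v_k.$$
Expand $(v_j\times z_j)\cdot(\bar z_k\times v_k)$ and use $v_j\times z_j=-iz_j$. This gives the first identity below, and $|\omega|^2=1-t^2$ then gives the second:
$$\omega\nu=(t-1)\zeta,\qquad\omega\bar\zeta=-(1+t)\bar\nu. \tag{7}$$

Let $T_j$ be the symmetrization of $v_j\otimes v_j\otimes z_j$. By (7), the Hermitian inner product $\langle T_j,T_k\rangle$ equals $\frac13\zeta(3t^2-2t)$. By (6), $\sum_{j\ne k}t=-1$ and $\sum_{j\ne k}t^2=\frac43$. Hence
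$$3\operatorname{Re}\sum_j\langle T_j,T_k\rangle=2-\tfrac13(4+2)=0.$$
Summing over $k$ shows that $\sum_jT_j=0$. Evaluating this tensor on $(\bar z_k,\bar z_k,v_k)$ and on $(v_k,v_k,v_k)$ gives
$$\sum_j\omega\zeta(3t-1)=0,\qquad\sum_jt^2\nu=0. \tag{8}$$

The functions $\omega$ and $\omega t$ have sum zero and vanish at $j=k$. So their products with $\zeta+\bar\zeta$ also have sum zero. Put $X=\sum\omega\zeta$ and $Y=\sum t\bar\nu$. By (7), (8) and $\sum\nu=0$, these two relations read $X-Y=0$ and $X/3-Y=0$. Thus $X=0$, which says that
$$\bar z_k^T\Phi\bar z_k=0,\qquad\text{where }\Phi=\sum_jv_jz_j^T.$$

The matrix $\Phi$ is traceless, and it is symmetric because $\sum v_j\times z_j=0$. It is nonzero because $\operatorname{Re}(v_k^T\Phi\bar z_k)=\frac73$. So all the projective points $[\bar z_k]$ lie on the smooth conic $x^Tx=0$ and on a different conic. There are at most four such points, so two of the $v_k$ coincide.

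By (6), however, the vectors $(1,\sqrt3\,v_k)\in\mathbb R^4$ form a tight frame with bound $7$. Each has squared norm $4$, so none can be repeated. ∎

## 5. Frame Bounds at Critical Points

**Proposition 4.** *Let $0<\varepsilon\le1$, let $d$ be sufficiently large in terms of $r$ and $\varepsilon$, and let $M\ge(1+\varepsilon)n$. Every critical point of index less than $\varepsilon d/4$ satisfies*
$$(1-\varepsilon/4)\lambda\preceq S\preceq6r^{3/2}\lambda.$$

*Proof.* The notation $o(\cdot)$ refers to $d\to\infty$, uniformly in $M$ and in the critical point.

*Upper bound.* Fix $j$ and a unit vector $\xi\in\mathbb R^r$. The matrix $S_\xi=\sum_iZ_i\xi\xi^TZ_i^T$ has trace $M$. So $S_\xi\preceq2\lambda$ on a subspace of dimension at least $d/2-r\ge d/4$ orthogonal to the columns of $Z_j$. For $u$ in this subspace, move only $Z_j$, in the tangent direction $u\xi^T$. Then
$$\mathcal H\le(r+2\lambda-\xi^T\Lambda_j\xi)\|u\|^2.$$
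The index hypothesis and $\lambda\ge r$ give $\Lambda_j\preceq3\lambda$. Since $\operatorname{tr}\Lambda_j\ge0$, we get $\|\Lambda_j\|\le6r\lambda$. By (3),
$$\langle X,S^3X\rangle=\sum_j\langle X,Z_j\Lambda_j\rangle^2\le36r^3\lambda^2\|S\|_{op}\|X\|^2,$$
which proves the upper bound.

*Tightness on average.* Let $P$ be the projection onto $\ker V$, and set
$$\ell_j=1-P_{jj},\qquad u_j=\lambda\ell_j/r,\qquad g_j=\operatorname{tr}\Lambda_j/(r\lambda)\le3.$$
The average of the $u_j$ is at most $1$. For the Gram matrix $G=V^*V$, Cauchy–Schwarz gives $r^2=G_{jj}^2\le\ell_j(G^2)_{jj}$. That is, $g_j\ge1/u_j$.

Consider $\mathcal H$ on $\{W\in\mathbb V^M:WV^*=0\}$. Its trace there is $Mr\sum_j(1-\ell_j)(1-g_j)$. It has at most $sM+d$ negative eigenvalues, each at least $-3\lambda$. So the average of $(1-\ell_j)(g_j-1)$ is at most $3(s+1)/(rd)$. Now
$$(1-\ell_j)(g_j-1)=(1-\ell_j)\Big(g_j-\frac1{u_j}\Big)+\frac{(1-u_j)^2}{u_j}+\Big(1-\frac r\lambda\Big)(1-u_j).$$
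The first two terms are nonnegative, and the third has nonnegative average.

It follows that $u_j=1+o(1)$ outside $o(M)$ indices. For these $j$ we have $1-\ell_j\ge\varepsilon/3$, so also $g_j=1+o(1)$ outside $o(M)$ indices. The average of the $g_j$ is $\|S\|^2/(\lambda^2n)$. Hence $\|S-\lambda\|^2=o(\lambda^2d)$, and
$$\sum_j\|\Lambda_j-\lambda\|^2\le\|S\|_{op}\|S-\lambda\|^2=o(\lambda^2M).$$

*Lower bound.* Fix a unit vector $X\in\mathbb V$, and let $N_j=Z_j\operatorname{sym}(Z_j^TX)$. By (2) and the last display, all but $o(M)$ indices satisfy $\|N_j\|=o(1)$ and $\|\Lambda_j-\lambda\|=o(\lambda)$. The vectors $x\in\ker V$ supported on these indices form a space of dimension at least $M-n-o(M)\ge\varepsilon d/4$.

For such $x$, the direction $W_j=x_j(X-N_j)$ is tangent, and
$$\|WV^*\|^2\le\|S\|_{op}\sum_j x_j^2\|N_j\|^2=o(\lambda)\|x\|^2.$$
Therefore $\mathcal H(W)=(\langle X,SX\rangle-\lambda+o(\lambda))\|x\|^2$. The index hypothesis gives $\langle X,SX\rangle\ge(1-o(1))\lambda$. ∎

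## 6. Stresses

Let $I\subset[M]=\{1,\dots,M\}$, and let $\mathfrak{so}(I)$ be the space of antisymmetric matrices supported on $I\times I$. For $A\in\mathfrak{so}(I)$, the matrices $Z_j^A=\sum_i(e^A)_{ij}Z_i$ still have frame operator $S$. They form a configuration exactly when
$$c_I(A)=\big((Z_j^A)^TZ_j^A-I_r\big)_{j\in I}$$
vanishes. We regard $c_I$ as a map into the subspace of $\mathrm{Sym}^I$ whose entries sum to zero.

A *stress on $I$* is a $\Gamma\in\mathrm{Sym}^I$ that annihilates the image of $Dc_I(0)$. Explicitly,
$$\langle Z_i,Z_j(\Gamma_i-\Gamma_j)\rangle=0\qquad(i,j\in I).$$
Constant sequences are stresses. We call $I$ *regular* if there are no others, that is, if $Dc_I(0)$ is onto. If $\sigma(I)$ is the dimension of the space of stresses, then
$$\operatorname{rank}Dc_I(0)=s|I|-\sigma(I). \tag{9}$$
The *weight* $w(\Gamma)$ is the least number of entries that must be changed to make $\Gamma$ constant.

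For a stress $\Gamma$, the quadratic term of $\langle\Gamma,c_I(A)\rangle$ is
$$Q_\Gamma(A)=\sum_{j,i,k\in I}A_{ij}A_{kj}B^j_{ik},\qquad B^j_{ik}=\langle Z_i,Z_k(\Gamma_j-\Gamma_k)\rangle.$$
The stress equations make each $B^j$ symmetric. We also write $Q_\Gamma(\cdot,\cdot)$ for the associated bilinear form.

At a critical point, the multipliers $\Lambda=(\Lambda_j)$ form a stress on $[M]$, because $S$ is self-adjoint. The direction $VA$ is tangent when $A\in\ker Dc_{[M]}(0)$, and
$$\mathcal H(VA)=Q_{-\Lambda}(A). \tag{10}$$

### Locality

Suppose that $\Gamma$ is constant on $L\subset I$. The formula for $B^j$ shows that
$$Q_\Gamma(A,\cdot)=0\qquad\text{for }A\in\mathfrak{so}(L). \tag{11}$$
For a subspace $\mathcal K\subset\mathfrak{so}(I)$, let $\psi(L)$ be the codimension of $\mathcal K\cap\mathfrak{so}(L)$ in $\mathfrak{so}(L)$. By (11), $Q_\Gamma$ has the same index on $\mathcal K$ as on $\mathcal K+\mathfrak{so}(L)$. Hence
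$$\operatorname{ind}(Q_\Gamma|_{\mathcal K})\ge\operatorname{ind}Q_\Gamma-\big(\psi(I)-\psi(L)\big). \tag{12}$$

### Index Versus Weight

Call $I$ *$\eta$-rich* if at least $\eta M$ indices $k\in I$ satisfy
$$\sum_{i\in I\setminus\{k\}}\langle Z_i,Z_k\Sigma\rangle^2\ge\eta\lambda\|\Sigma\|^2\qquad\text{for all }\Sigma\in\mathrm{Sym}. \tag{13}$$
Supersets of rich sets are rich. The omitted term is $(\operatorname{tr}\Sigma)^2\le r\|\Sigma\|^2$, so $[M]$ is $\eta$-rich whenever $S\succeq r+\eta\lambda$.

**Lemma 5.** *For $\kappa\ge1$ and $0<\eta\le1$ there is a $\delta=\delta(r,\kappa,\eta)>0$ with the following property. Suppose that $S\preceq\kappa\lambda$ and $M\ge1/\delta$, and that $I$ is obtained from an $\eta$-rich set by deleting at most $\delta M$ indices. Then every stress on $I$ satisfies*
$$\operatorname{ind}Q_\Gamma\ge\delta d\,w(\Gamma).$$

*Proof.* Put $\alpha=\eta^2/(256sr^2\kappa^2)$ and $\delta=\alpha^2/2$. Let $I^+$ be the rich set, and let $\mathcal G$ consist of the indices in $I$ that satisfy (13) for $I^+$. We may assume that $w(\Gamma)\ge1$.

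Choose orthonormal coordinates on $\mathrm{Sym}$. Subtract a constant from $\Gamma$ so that each coordinate has median zero over $\mathcal G$. Let $t_j$ be the largest absolute value of a coordinate of $\Gamma_j$. Let $J$ consist of
$$m=\min\{w(\Gamma),\lfloor\alpha M\rfloor\}\ge\alpha w(\Gamma)/2$$
indices with the largest $t_j$, and put $L=I\setminus J$. For $j\in J$ and $l\in L$, we have $t_j>0$ and $\|\Gamma_j-\Gamma_l\|\le2\sqrt s\,t_j$.

Restrict $Q_\Gamma$ to the matrices whose only nonzero entries are $A_{lj}=-A_{jl}=x_{lj}/\sqrt{t_j}$, with $l\in L$ and $j\in J$. We obtain
$$x^TTx=\sum_{j\in J}\sum_{l,l'\in L}\frac{B^j_{ll'}}{t_j}x_{lj}x_{l'j}+\sum_{l\in L}\sum_{j,j'\in J}\frac{B^l_{jj'}}{\sqrt{t_jt_{j'}}}x_{lj}x_{lj'}.$$
Since $B^j_{ll}+B^l_{jj}=0$, the symmetric matrix $T$ has trace zero.

By (3), each block of the first sum has operator norm at most $2\sqrt{rs}\,\kappa\lambda$. Each block of the second sum is symmetric and similar to $(B^l_{jj'}/t_{j'})$, so it obeys the same bound. Thus $\|T\|_{op}\le4\sqrt{rs}\,\kappa\lambda$.

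Fix $j\in J$. By the choice of medians, at least $|\mathcal G|/2-m\ge\eta M/4$ indices $k\in\mathcal G\cap L$ have $\|\Gamma_j-\Gamma_k\|\ge t_j$. So
$$\sum_{k\in L}\ \sum_{i\in I^+\setminus\{k\}}t_j^{-2}\langle Z_i,Z_k(\Gamma_j-\Gamma_k)\rangle^2\ge\eta^2\lambda M/4.$$
At most $2\alpha M$ of the indices $i$ lie outside $L$. By (3), each contributes at most $4sr^2\kappa\lambda$. The remaining terms are squares of distinct entries of $T$. Summing over $j$ gives $\|T\|^2\ge m\eta^2\lambda M/8$.

A symmetric matrix of trace zero satisfies $\|T\|^2\le2\operatorname{ind}(T)\|T\|_{op}^2$. Therefore $\operatorname{ind}T\ge\alpha md\ge\delta d\,w(\Gamma)$. ∎

## 7. Saddles: Proof of Theorem 3

### Part 1 for Large $d$

Let $M\ge2n$, and suppose that a critical point with $S\ne\lambda$ has index less than $d/4$. Proposition 4 gives $\frac34\lambda\preceq S\preceq\kappa\lambda$ with $\kappa=6r^{3/2}$. So $[M]$ is $\frac14$-rich, and $w=w(\Lambda)\ge1$.

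Let $\Lambda$ equal a constant $\Lambda_0$ outside a set $J$ of size $w$. Put $L=[M]\setminus J$ and $U=\operatorname{span}\{Z_l:l\in L\}$. Every unit vector $X\perp U$ satisfies
$$\tfrac34\lambda\le\sum_{j\in J}\langle Z_j,X\rangle^2\le rw. \tag{14}$$
For $j\in J$, the nonzero matrix $Z_j(\Lambda_j-\Lambda_0)$ is orthogonal to $U$. Hence $w\ge3\lambda/(4r)$.

Next we bound $\sigma(L)$. Choose at most $n$ indices of $L$ that give a basis of $U$. A stress on $L$ that vanishes at these indices has $Z_l\Gamma_l\perp U$ for all $l\in L$. Summing (14) and using (3), we see that at most $2r^2\kappa w$ indices $l$ admit a unit $\Sigma_l$ with $Z_l\Sigma_l\perp U$. Thus
$$\sigma(L)\le s(n+2r^2\kappa w).$$

By (9), (10), (12) and Lemma 5, the index of the critical point is at least
$$\delta dw-sw-\sigma(L)\ge\tfrac12\delta dw-sn\ge\frac{3\delta M}{8r}-srd$$
for large $d$. This exceeds $d$ when $M\ge C_rd$, a contradiction.

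### Part 1 for the Remaining $d$

Fix $d>2r$, and consider critical points with $S\neq\lambda$ and index less than $\max\{2,d/4\}$. We show that $M$ is bounded. Implied constants may now depend on $d$.

Put $e=\|S-\lambda\|$ and $E=(S-\lambda)/e$, and write $EZ_j=Z_j\Gamma_j$. The forms
$$h_j(X)=\langle X,EX-X\Gamma_j\rangle\quad\text{on }\{X:Z_j^TX=0\}$$
are uniformly bounded. If $m$ of them have a negative direction, then imposing $WV^*=0$ in (4) gives index at least $m-n^2$. So all but $O(1)$ of them are positive semidefinite. On the other hand,
$$\sum_j\operatorname{tr}h_j=-\frac1e\Big\|\sum_jZ_jZ_j^T-r\lambda\Big\|^2-(d-r)e.$$
It follows that $e=O(1)$ and $\sum_j\|h_j\|_{op}=O(1)$.

Since $d>2r$, the columns of any two members $Z_j,Z_k$ are orthogonal to a common unit vector $u$. Testing on $u\xi^T$ gives $\|\Gamma_j-\Gamma_k\|_{op}\le\|h_j\|_{op}+\|h_k\|_{op}$. Choose $k$ with $\|h_k\|_{op}=O(1/M)$. Then, by (1),
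$$O(1)=\sum_j\|\Gamma_j-\Gamma_k\|^2=\operatorname{tr}\big((E-R_{\Gamma_k})^2S\big)\ge\lambda-e.$$
Thus $M=O(1)$. Enlarging $C_r$ completes part 1.

### Parts 2 and 3

The potential is real analytic on a compact analytic manifold, so every gradient trajectory converges to a critical point [12]. The initial points whose trajectories converge to critical points of positive index form a null set; apply the stable manifold argument of [11] to the time-one map. This proves part 2.

For small $\beta>0$, the sublevel set $\Omega=\{\|S-\lambda\|^2\le\beta\}$ contains no other critical points and deformation retracts onto the hyper frames. This is a standard consequence of the Łojasiewicz inequality [12].

Make a $C^2$-small perturbation of $\mathrm{HP}$, supported outside $\Omega$, that is Morse there. By compactness, its critical points outside $\Omega$ still have index at least $\iota=\max\{2,d/4\}$. Up to homotopy, the configuration space is therefore obtained from $\Omega$ by attaching cells of dimension at least $\iota$ [13]. So the two spaces have the same $\pi_k$ for $0\le k\le\iota-2$. The configuration space is a product of Stiefel manifolds and is $(d-r-1)$-connected, which proves part 3. ∎

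## 8. Systems of Quadrics

At redundancy close to one, the constraints may outnumber the negative directions found above. We will instead solve $c_I(A)=0$ exactly near a singular solution. The tools come from the second-order theory of maps in geometric control [1, Chapter 20]. We include proofs, because we need a variant in which only a generic form has large index.

A *pair* $(\mathcal F,\mathcal K)$ consists of two finite-dimensional real vector spaces, with quadratic forms $Q_\Gamma$ on $\mathcal K$ depending linearly on $\Gamma\in\mathcal F$. A *zero* is a common zero of these forms. The *derived pair* at a zero $x$ is
$$\mathcal F_x=\{\Gamma:Q_\Gamma(x,\mathcal K)=0\},\qquad\mathcal K_x=\{h:Q_\Gamma(x,h)=0\text{ for all }\Gamma\in\mathcal F\}.$$
These two subspaces have equal codimension.

The pair is *solvable* if some zero has $\mathcal F_x=0$. Solvability persists when $\mathcal F$ shrinks or $\mathcal K$ grows. A solvable pair is already solvable on some subspace of $\mathcal K$ of dimension at most $\dim\mathcal F+1$.

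**Lemma 6.** *Let $c$ be a smooth map between Euclidean spaces with $c(x)=0$. Let $\mathcal K=\ker Dc(x)$, let $\mathcal F=(\operatorname{im}Dc(x))^\perp$, and let $Q_\Gamma=\frac12\langle\Gamma,D^2c(x)\rangle$. If $(\mathcal F,\mathcal K)$ is solvable, then $x$ is a limit of zeros of $c$ at which $Dc$ is onto. In particular, any pair with a solvable derived pair is solvable.*

*Proof.* Write $c=(c_1,c_2)$ according to $\operatorname{im}Dc(x)\oplus\mathcal F$. Near $x$, the set $\{c_1=0\}$ is a manifold with a parametrization $\chi(y)=x+y+O(\|y\|^2)$, $y\in\mathcal K$. As $t\to0$, the maps $t^{-2}c_2(\chi(ty))$ converge locally in $C^1$ to the quadratic map of the pair. A zero of the limit with surjective derivative persists for small $t$.

For the last assertion, take $c$ to be the quadratic map of the given pair. ∎

**Lemma 7.** *Let $f=\dim\mathcal F\ge1$.*

1. *If $\operatorname{ind}Q_\Gamma\ge f$ for a dense set of $\Gamma$, then some zero has $\mathcal F_x\ne\mathcal F$.*
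2. *If $\operatorname{ind}Q_\Gamma\ge f$ for all $\Gamma\ne0$, then the pair is solvable.*

*Proof.* Pass to a complement of the common radical of the forms, and let $q:\mathcal K\to\mathbb R^f$ be the quadratic map. For part 1 we need a zero on the unit sphere. Suppose there is none. Let $x$ minimize $\|q\|$ on the sphere, and put $\Gamma=q(x)$.

The space $U=\{h:q(x,h)\in\mathbb R\Gamma\}$ contains $x$ and has codimension at most $f-1$. For a unit vector $h\in U\cap x^\perp$, the first-order condition gives $q(x,h)=0$. Hence
$$q(x\cos\theta+h\sin\theta)=\Gamma+\sin^2\theta\,(q(h)-\Gamma),$$
and minimality gives $Q_\Gamma(h)\ge\|\Gamma\|^2$. So $Q_\Gamma$ is positive definite on $U$, and so are all nearby forms. They have index at most $f-1$, a contradiction.

The hypothesis of part 2 passes to derived pairs. Part 2 therefore follows by induction from part 1 and Lemma 6. ∎

## 9. Removing Stresses: Proof of Theorem 2

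**Theorem 8.** *Let $r<a\le b$, and let $d$ be sufficiently large in terms of $r,a,b$. Every configuration with $a\preceq S\preceq b$ is a limit of configurations that have the same frame operator and for which $[M]$ is regular.*

*Proof.* Here $ad\le M\le bd$, and $[M]$ is $\eta$-rich for $\eta=(a-r)/b$. Take $\delta$ from Lemma 5 with $\kappa=b/a$, and set
$$p=\delta d,\qquad k_1=\lceil2sb/\delta\rceil,\qquad D=sk_1+1.$$

**Step 1: a small rich set.** We find an $\eta_0$-rich set $I_0$ with $|I_0|\le p/(8s)$, where $\eta_0>0$ does not depend on $d$.

For $k\in I$, let $T_k(I)$ be the $s\times s$ matrix of the form on the left of (13). It is a sum over $i$ of matrices of rank at most one, and $a-r\preceq T_k([M])\preceq b$.

Choose $I_0$ uniformly among the sets of size $\lfloor p/(8s)\rfloor$. It contains any given $s+1$ indices with probability bounded below. By the Cauchy–Binet formula, some choice satisfies
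$$\sum_{k\in I_0}\det T_k(I_0)\ge\beta M,$$
with $\beta>0$ independent of $d$. At least $\beta M/(2b^s)$ of these determinants are at least $\beta/2$. The corresponding matrices have least eigenvalue at least $\beta/(2b^{s-1})$. So $\eta_0=\beta/(2b^s)$ works.

Let $\delta_0$ be the constant of Lemma 5 for $\eta_0$. Fix an integer $f_0\ge\max\{sk_1,\,2s^2b/\delta_0\}$, independent of $d$.

**Step 2: pruning.** *Suppose that $I$ omits at most $k_1$ indices of $[M]$, and that $\mathcal K\subset\mathfrak{so}(I)$ has codimension at most $sM$. Then there is an $I^*\subset I$ with $|I\setminus I^*|\le k_1$ such that every nonconstant stress on $I^*$ has index at least $p/2$ on $\mathcal K\cap\mathfrak{so}(I^*)$.*

Indeed, choose $I^*$ to minimize $\psi(I^*)+\frac p2|I\setminus I^*|$. Then $|I\setminus I^*|\le2sM/p\le k_1$, and
$$\psi(I^*)-\psi(L)\le\tfrac p2|I^*\setminus L|\qquad(L\subset I^*).$$
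By Lemma 5 and (12), the index is at least $pw(\Gamma)/2$.

Apply this to $[M]$ and $\ker Dc_{[M]}(0)$, and from now on let $I$ denote the resulting set. Let $\mathcal F^0$ be the space of stresses on $I$ modulo constants, and let $\mathcal K^0=\ker Dc_I(0)$.

Call a pair with $\mathcal F\subset\mathcal F^0$ and $\mathcal K\subset\mathcal K^0$ *admissible* if:

- the dimension of $\mathcal F$ plus the codimension of $\mathcal K$ in $\mathfrak{so}(I)$ is at most $sM$; and
- every subspace of $\mathcal F$ of dimension at most $f_0$ is solvable on $\mathcal K$.

The pair $(\mathcal F^0,\mathcal K^0)$ is admissible, by (9), pruning and Lemma 7(2). In Steps 3 and 4 we prove by induction on $\dim\mathcal F$ that every admissible pair is solvable. We may assume that $\dim\mathcal F>f_0$.

**Step 3: a protected subspace.** Prune $I$ with respect to $\mathcal K$, obtaining $I^*$. Let $\mathcal F_1\subset\mathcal F$ consist of the stresses that are constant on $I^*$. Then $\dim\mathcal F_1\le sk_1\le f_0$. So $\mathcal F_1$ is solvable on some $\mathcal P\subset\mathcal K$ with $\dim\mathcal P\le D$.

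*Claim. If $\mathcal P\subset\mathcal K'\subset\mathcal K$ and $\dim(\mathcal K/\mathcal K')\le p/4$, then every subspace of $\mathcal F$ of dimension at most $f_0$ is solvable on $\mathcal K'$.*

Such a subspace lies in a direct sum $\mathcal F_1\oplus\mathcal F_2\subset\mathcal F$ with $\dim\mathcal F_2\le f_0$. Put
$$\mathcal U=\{x\in\mathcal K'\cap\mathfrak{so}(I^*):Q_\Gamma(x,\mathcal P)=0\text{ for all }\Gamma\in\mathcal F_2\}.$$
Nonzero members of $\mathcal F_2$ are nonconstant on $I^*$. Their index on $\mathcal U$ is therefore at least $p/2-p/4-f_0D\ge f_0$. By Lemma 7(2), some $x\in\mathcal U$ solves $(\mathcal F_2,\mathcal U)$.

By (11), $Q_\Gamma(x,\cdot)=0$ for $\Gamma\in\mathcal F_1$. So $x$ is a zero of $(\mathcal F_1\oplus\mathcal F_2,\mathcal K')$. Its derived pair consists of $\mathcal F_1$ and a space containing $\mathcal P$, and is solvable. Lemma 6 proves the claim.

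**Step 4: reducing the dimension.** We choose a set $I'\subset I$, and let $\mathcal F'$ be the space of restrictions of $\mathcal F$ to $I'$, modulo constants. Write $f'=\dim\mathcal F'$.

Start with $I'=I\cap I_0$. While $f'<f_0$, some nonconstant stress in $\mathcal F$ is constant on $I'$, so adding one suitable index increases $f'$. After at most $f_0$ additions,
$$f_0\le f'\le s|I'|\le p/4.$$

By (11), for $x\in\mathfrak{so}(I')$ the functional $Q_\Gamma(x,\cdot)$ depends only on the image of $\Gamma$ in $\mathcal F'$. Hence
$$\mathcal U'=\{x\in\mathcal K\cap\mathfrak{so}(I'):Q_\Gamma(x,\mathcal P)=0\text{ for all }\Gamma\in\mathcal F\}$$
has codimension at most $sM+Df'$ in $\mathfrak{so}(I')$.

The members of $\mathcal F'$ with $sw(\Gamma)<f'$ lie in finitely many proper subspaces. Lemma 5 applies to $I'$, which omits at most $k_1$ indices of the rich set $I'\cup I_0$. So a dense set of $\Gamma\in\mathcal F'$ satisfies
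$$\operatorname{ind}(Q_\Gamma|_{\mathcal U'})\ge\frac{\delta_0df'}s-sbd-Df'\ge\Big(\frac{\delta_0d}{2s}-D\Big)f'\ge f'.$$

Lemma 7(1) now gives a zero $x\in\mathcal U'$ of $(\mathcal F,\mathcal K)$ with
$$1\le\dim(\mathcal F/\mathcal F_x)=\dim(\mathcal K/\mathcal K_x)\le f'\le p/4,\qquad\mathcal P\subset\mathcal K_x.$$
By Step 3, the derived pair is admissible. It is solvable by induction, so $(\mathcal F,\mathcal K)$ is solvable by Lemma 6.

In particular $(\mathcal F^0,\mathcal K^0)$ is solvable. By Lemma 6 for $c_I$, an arbitrarily small deformation preserving $S$ makes $I$ regular.

**Step 5: restoring the omitted indices.** Suppose that $I$ is regular and $j\notin I$, and put $I^+=I\cup\{j\}$. Every stress on $I^+$ is constant on $I$. Modulo constants, these stresses form a space of dimension at most $s$.

Since $S$ has not changed, Lemma 5 still applies. By (9), the ranks of $Dc_{I^+}(0)$ and $Dc_I(0)$ differ by at most $s$. So by (12), each nonconstant stress has index at least $p-s\ge s$ on $\ker Dc_{I^+}(0)$. By Lemmas 7(2) and 6, a further arbitrarily small deformation makes $I^+$ regular. After at most $k_1$ repetitions, $[M]$ is regular. ∎

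### Proof of Theorem 2

We may assume that $\varepsilon\le1$. If $M\ge C_rd$, apply Theorem 3. Otherwise $d>M_0/C_r$, so we may take $d$ as large as needed.

By Proposition 4, a local minimizer satisfies
$$(1+\varepsilon/2)\,r\preceq S\preceq6r^{3/2}C_r.$$
Theorem 8 gives arbitrarily close configurations with the same $S$ for which $[M]$ is regular. They have the same potential, so those close enough are also local minimizers.

The multipliers of such a configuration form a stress and are therefore constant. Since $S$ is invertible, $S=\lambda$. ∎

## 10. Conclusion and Future Directions

### Minimal Redundancy

Theorem 1 supplies hyper frames down to $M=rd$, but Theorem 2 stops short of the range $M=(1+o(1))rd$. At $M=rd$ a hyper frame is an orthogonal basis, and (13) fails for $\Sigma=I_r$. Are there spurious local minimizers in this range for large $d$?

### Strict Saddles

Theorem 8 rules out spurious local minimizers without producing a negative direction of the Hessian. Does Theorem 3 hold at every fixed redundancy greater than one?

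### Small Sizes

We have not optimized $M_0$ or $C_r$, and the minimization results do not cover $d\le2r$. For which planar sizes $(d,M)$ is every local minimizer global?
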